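# Fitting the Box to the Rectangles: Packing with Large Resources and Fourth-Root Waste

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much area must be wasted when rectangles with sides at most 1 and large total area $A$ are packed, without rotation, into a box that may be chosen after seeing them. Shelf algorithms waste $O(\sqrt A)$. We give a polynomial-time algorithm that finds a nearly square box with waste $A^{1/4}\log^{O(1)}A$, and we prove that the exponent $1/4$ is optimal for boxes of bounded side ratio. For boxes of width at most $a$, where $1\le a\le A^{1/3}$, the worst-case waste is $A/a^2$ up to logarithmic factors. With no restriction on the shape, some lists still waste $\Omega(A^{1/5})$. We apply these bounds to packing weighted rectangles under an area budget.

**Keywords:** Rectangle packing, large resources, wasted area, approximation algorithms

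## Introduction

Let $L$ be a list of rectangles with widths and heights in $(0,1]$ and total area $A$. A *packing* places rectangles in a rectangular *box*, without rotation and with disjoint interiors. Its *waste* is the uncovered area of the box. We write $\tilde O(f)$ for $O(f\log^cA)$, where $c$ is an absolute constant.

In packing with large resources [Fishkin et al., 2004], the box is much larger than any one rectangle and its dimensions are given. A given $a\times b$ box can force waste of order $a+b$: take unit squares and half-integral $a,b$. We ask whether this loss remains if the general shape of the box is given, but its exact dimensions may be fitted to the list.

**Related results.** For a $1\times b$ box with $b\ge1/\varepsilon^4$, [Fishkin et al., 2004] pack weight at least $1-\varepsilon$ times the optimum in polynomial time for each fixed $\varepsilon$. They build on the strip packing scheme of [Kenyon and Rémila, 2000]. Finding the box of least area that holds a whole list admits a PTAS [Bansal et al., 2006]. These results compare an algorithm with the optimum. Bounds in terms of area come from shelf packing [Meir and Moser, 1968; Coffman et al., 1980]. They give waste $O(a+A/a)$ at width $a$, hence $O(\sqrt A)$ at best. We know of no better bound for arbitrary lists.

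Two ways to beat this bound are known for unit squares. One is to tilt the squares [Erdős and Graham, 1975; Bui, 2025; McClenagan, 2026], which is not allowed here. The other is to change the box. The identity $(m-d)(m+d)=m^2-d^2$ gives a nearly square box with waste $O(A^{1/4})$. This is the best known bound in the problem of *almost squares* in short intervals [Chan, 2006; Chan, 2025].

**Our results.** Up to logarithmic factors, this last bound holds for every list (Theorem 8). We also treat tall boxes (Theorem 9) and prove lower bounds (Theorem 11). All upper bounds are achieved in polynomial time.

| Allowed boxes | Shelf packing | Our upper bound | Our lower bound |
|---|---|---|---|
| side ratio at most a constant $r>1$ | $O(A^{1/2})$ | $\tilde O(A^{1/4})$ | $\Omega(A^{1/4})$ |
| width at most $a$, $1\le a\le A^{1/3}$ | $O(A/a)$ | $\tilde O(A/a^2)$ | $\Omega(A/a^2)$ |
| all boxes | $O(A^{1/2})$ | $\tilde O(A^{1/4})$ | $\Omega(A^{1/5})$ |

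We leave the gap in the last row open, and we have not optimized the logarithmic factors.

The difficulty is that all rectangles may have different sizes, while both pairs of sides of the box must fit very precisely. We gather the rectangles into stacks and use subsets with equal sums to build many boxes of equal size. Cyclic shifts straighten their sides, and the boxes are then merged four at a time. Finally, a few bundles that can be moved from the top of the packing to its side play the role of $d$ in the identity above.

**Applications.** Suppose a publisher pays for an advertising area $S$ and may choose its dimensions. For weighted advertisements with sides at most 1, we find a nearly square box of area at most $S$ that holds a $1-\tilde O(S^{-3/4})$ fraction of the fractional knapsack bound (Theorem 12). Shelf packing gives $1-O(S^{-1/2})$.

**Last notes.** Section 1 collects the basic tools and Section 2 describes the cyclic shifts. Section 3 builds the parts of the packing, which Section 4 assembles. Section 5 contains the lower bounds, and Section 6 treats weights.

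## 1. Preliminaries

We assume that $A$ exceeds a large constant. The *pool* is the set of rectangles currently available. A rectangle removed from a packing returns to the pool. Irrational parameters may be replaced by rational approximations of polynomial length.

### 1.1 Bars and NFDH

A *bar* is a row of rectangles placed side by side. Its width, height and area are those of its bounding box. The next lemma is the usual analysis of Next-Fit-Decreasing-Height (NFDH).

**Lemma 1.**

*(a) For $p\ge2$, any list can be divided into bars of width at most $p$, all but the last wider than $p-1$, with total waste at most $p$ inside the bars.*

*(b) In a $u\times v$ box, NFDH packs either the whole list or area at least $uv-2(u+v)$.*

*Proof.* (a) Sort by non-increasing height and fill the bars greedily. A bar wastes at most $p$ times the difference between its first and last heights. These differences sum to at most 1.

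(b) We may assume $u,v\ge2$. Take $p=u$ and pile up the bars. If one does not fit, the packed area is at least $(u-1)(v-1)-u$. ∎

In particular, a list of area $Z$ fits into a box of any given width $u\ge4$ with waste $O(u+Z/u)$.

### 1.2 Normalizing the list

Sort the rectangles of width at most $1/2$ by height and join them into bars, closing a bar as soon as its width exceeds $1/2$. Widen the last bar to width 1, and regard each bar as a single rectangle. This adds area at most 2. Do the same with the directions exchanged.

Let $n$ be the resulting number of rectangles and put
$$Q=n^2,\qquad J=30\lceil\log_2n\rceil .$$
Round all sides up to multiples of $1/Q$. Altogether the area has grown by $O(1)$.

Thus, in Sections 2–4, all sides are multiples of $1/Q$ in $(1/2,1]$. We have $n/4<A\le n$ and $J=\tilde O(1)$.

### 1.3 Subsets with equal sums

The following counting argument is in the spirit of the sunflower lemma, which was applied to equal subset sums in [Erdős and Sárközy, 1992].

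**Lemma 2.** *Let $K\ge1$ be an integer, let $N\ge2J^2K$, and let $z_1,\dots,z_N\in\{0,\dots,n^5\}^2$. In time polynomial in $N$ and $n$, we can find $K$ disjoint sets of $J$ indices whose vectors have the same sum.*

*Proof.* Let $m_j$ be the largest number of $j$-sets with a common sum, so $m_0=1$. Of the $j$-sets with a given sum, at most $m_{j-1}$ contain a given index. Hence $r_j=jm_j/(Nm_{j-1})\le1$. By the pigeonhole principle,
$$r_1\cdots r_J=\frac{J!\,m_J}{N^J}\ge\frac1{2(Jn^5+1)^2}\ge n^{-11}.$$
So at most $11\log_2n$ of the $r_j$ are below $1/2$. Therefore some $j$ with $1\le j<J$ has both $r_j\ge1/2$ and $r_{J-j}\ge1/2$.

Fix a most frequent sum of $j$-sets. A set of fewer than $JK$ indices meets fewer than $JKm_{j-1}\le m_j$ of the $j$-sets with this sum, so it misses one of them. The same holds for $J-j$. We can thus choose greedily $K$ sets of each size, all disjoint, and pair them up. The counts and the sets are found by dynamic programming over sizes and sums. ∎

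## 2. Cyclic shifting

A *stack* is a set of bars to be placed at consecutive heights. Their order and horizontal positions are free. The *height* of a stack is the sum of its bar heights. Its *width* is its total bar area divided by its height, rounded up to a multiple of $1/Q$. This number lies between the smallest and largest bar widths.

Suppose the bar widths within each of $t$ stacks vary by $\delta$. Giving each stack its own bounding box could cost extra width $t\delta$. For tall stacks we can do much better.

**Lemma 3.** *Let $q$ be an integer with $J<q\le n$. Consider $t$ stacks with heights in $(q-J,q]$ and widths $\omega_1,\dots,\omega_t$, such that the bar widths within each stack differ by at most $\delta$. Let the stacks start at prescribed heights that differ by at most $J^2$. In polynomial time we can arrange the bars without overlap so that:*

*(a) all bars lie in $0\le x\le\sum_k\omega_k+\tilde O(\delta+\delta t^2/q)$;*

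*(b) the $x$-coordinate of the left side of any bar in stack $k$ is a sum of $k-1$ bar widths, one from each earlier stack.*

*Proof.* **Placement.** Sort each stack by non-decreasing width. Let $\pi(B)$ be the total height of the bars preceding $B$. For a shift $\theta_k\in\{0,\dots,q-1\}$, to be chosen later, move the bars of stack $k$ with $\pi(B)<\theta_k$ to its top.

The *position* of a bar is the new height of its bottom above the base of its stack. The moved bars have total height within $J$ of $\theta_k$. So, modulo $q$, the position of $B$ plus $\theta_k$ is within $2J$ of $\pi(B)$. Also, in each stack, every number in $[0,q]$ is within $J+1$ of some position.

Call two bars *near* if their positions differ by at most $2J^2$. Start the bars of stack 1 at $x=0$. Start each bar of stack $k$ at the rightmost end of a near bar of stack $k-1$. This gives (b).

If bars $B,B'$ of different stacks overlap in height, their positions differ by at most $J^2+1$. In each stack between them, choose a bar whose position is within $J+1$ of that of $B$. Consecutive bars in the resulting sequence are near, so $B$ and $B'$ are separated horizontally.

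**An upper bound on the width.** Put $\rho=2J^2t$. For $z\in\mathbb Z_q$, let $F_k(z)$ be the largest width of a bar $B$ in stack $k$ with $\pi(B)$ within cyclic distance $\rho$ of $z$. The right end of any bar is the total width of a chain of near bars, one per stack. It is therefore at most $\max_z\Phi(z)$, where
$$\Phi(z)=\sum_kF_k(z+\theta_k).$$

The function $F_k$ is maximal while its window contains the last sorted bar, and it is non-decreasing on the rest of the cycle. So its total variation is at most $2\delta$.

Let $f(y)$ be the bar width at height $y$ in the sorted stack $k$. If $\rho\le z\le q-\rho-J-1$, then $F_k(z)\le f(y)$ for all $y\in[z+\rho,z+\rho+1)$. There are at most $3\rho$ other values of $z$. Summing gives
$$\sum_z\bigl(F_k(z)-f(0)\bigr)\le q\bigl(\omega_k-f(0)\bigr)+3\rho\delta .$$
Hence, for any shifts, the mean of $\Phi$ is at most $\sum_k\omega_k+6J^2\delta t^2/q$.

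**Choosing the shifts.** It remains to make $\Phi$ constant up to $\tilde O(\delta)$. We use the rounding method of [Beck and Fiala, 1981]. Take variables $x_{k\theta}\in[0,1]$ with $\sum_\theta x_{k\theta}=1$, initially all equal to $1/q$. For each dyadic interval $[z,z')\subseteq[0,q)$ with integer endpoints, consider the form
$$\sum_{k,\theta}x_{k\theta}\bigl(F_k(z'+\theta)-F_k(z+\theta)\bigr).$$
Every form starts at 0. The absolute values of the coefficients of any one variable sum to at most $\Delta=2\delta(1+\log_2q)$.

Call a form *active* if the absolute values of its coefficients on the fractional variables sum to more than $2\Delta$. If $s>0$ variables are fractional, fewer than $s/2$ forms are active. At most $s/2$ of the equations $\sum_\theta x_{k\theta}=1$ contain a fractional variable. So we can move the fractional variables, preserving these equations and the active forms, until another variable becomes integral. Repeat until all are integral.

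A form changes by at most $2\Delta$ after becoming inactive. The final variables select one shift per stack. Every interval $[0,z)$ is a disjoint union of $O(\log q)$ dyadic intervals, so $|\Phi(z)-\Phi(0)|=O(\delta\log^2q)$. This proves (a). ∎

## 3. Building boxes

In this section $M$ is a parameter with $A^{1/4}\le M\le A^{1/2}$. The long sides of our packings will have order $M^2$, and we can afford waste $\tilde O(M)$.

### 3.1 Equal boxes

**Lemma 4.** *Let $K\ge1$ be an integer, and suppose that*
$$u\ge JM,\qquad v\ge2J^3,\qquad M^2/4\le Ku\le4M^2,\qquad Kv\le2M^2 .$$
*From any pool of area at least $10JKuv$ we can fill $K$ boxes of a common size $u'\times v'$ with total waste $\tilde O(M)$, where*
$$(1-1/M)u\le u'\le u,\qquad v-2J^2\le v'\le v .$$

*Proof.* Put
$$s=\lfloor u/(JM)\rfloor,\quad t=sJ,\quad p=u/t,\quad q=\lfloor v/J\rfloor,\quad N=2J^2Ks .$$
Then $M\le p\le2M$, $Kt\le4M$, $q\ge2J^2$ and $N=2JKt\ge M$.

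**Families.** Form bars by Lemma 1(a) and ignore the last one. The others have widths in $(p-1,p]$ and total height at least $10JKtv-1\ge5NJq-1$. Sort them by width and cut off $2N$ consecutive classes, each of total height in $[2Jq,2Jq+1)$. Keep $N$ classes in which the widths vary by at most $\delta=1/N$.

In each kept class we grow $J$ stacks. Apply Lemma 2 to the vectors $(Q\cdot\text{height},\,Q^2\cdot\text{area})$ of the unused bars, and add one of the $J$ resulting sets to each stack. Stop when the common height exceeds $q-J$. At every step the unused height is at least $Jq\ge2J^3$, so there are enough bars.

Each class thus yields a *family* of $J$ stacks with a common height $H\in(q-J,q]$ and a common width $\omega\in(p-1,p]$.

**Teams.** Apply Lemma 2 to the vectors $(Q\omega,QH)$ of the families. We get $Ks$ *teams* of $J$ families each. In every team the widths sum to the same $\Omega$ and the heights sum to the same $v'$. Clearly $v-2J^2\le v'\le v$.

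Each box receives $s$ teams and has $J$ levels and $t$ columns. A team occupies $J$ consecutive columns as a Latin square: its column $c$ holds, at level $r\in\{0,\dots,J-1\}$, a stack of its family $r+c\bmod J$. Pile the stacks of each column without vertical gaps. Then every column has height $v'$, and the widths on every level sum to $s\Omega$. Stacks on level $r$ start at heights in $[rq-J^2,rq]$.

Arrange each level by Lemma 3. All bars then lie in a box of width
$$u'=\min\{u,\ s\Omega+\varepsilon\},\qquad \varepsilon=\tilde O(\delta+\delta t^2/q).$$
Here the bound $u=tp$ comes from Lemma 3(b). Also $u'\ge t(p-1)\ge(1-1/M)u$.

**Overlaps.** Bars can overlap only if they belong to different levels and different columns. By Lemma 3(b) and $t\delta\le1$, column $k\in\{1,\dots,t\}$ lies within
$$(k-1)\Omega/J-2J\le x\le k\Omega/J+2J .$$
Level $r$ lies within $rq-J^2\le y\le(r+1)q$. So all overlaps in a box lie in at most $tJ$ windows of size $4J\times J^2$.

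Remove the individual rectangles that meet a window. No level overlaps itself, so this removes area $\tilde O(1)$ per window and $\tilde O(Kt)=\tilde O(M)$ in all.

**Waste.** The bars of one team have area at least
$$J\sum_c(\omega_c-1/Q)H_c=\Omega v'+\sum_{c<c'}(\omega_c-\omega_{c'})(H_c-H_{c'})-Jv'/Q\ \ge\ \Omega v'-J^3 .$$
Adding the waste inside the bars and the removed area, the total waste is at most
$$Kv\varepsilon+KsJ^3+p+\tilde O(M).$$
This is $\tilde O(M)$, because $Kv\delta\le2M$ and $Kv\delta t^2/q\le t\le4M$. ∎

### 3.2 Merging boxes

Lemma 4 uses only a small part of the pool, and different applications give different sizes. We combine them by the classical pinwheel arrangement.

Take two $u\times v$ boxes and two $u'\times v'$ boxes. Put them in the corners of a $(u+u')\times(v+v')$ box, with equal boxes in opposite corners. Every point is covered exactly once, apart from boundaries and a central $|u-u'|\times|v-v'|$ rectangle. Remove the packed rectangles that meet this central rectangle. We obtain a packing, and the total waste grows by at most
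$$(|u-u'|+2)(|v-v'|+2).\tag{1}$$

**Lemma 5.** *Let $X,Y\in[M^2/2,2M^2]$. From any pool of area at least $XY$ we can fill an $X_0\times Y_0$ box with waste $\tilde O(M)$, where $0\le X-X_0\le\tilde O(M)$ and $0\le Y-Y_0\le\tilde O(M)$.*

*Proof.* Let $D\in[10J,20J)$ be a power of two. Define $i_0$ by $2^{i_0}=2D$, and let $2^{i_1}$ be the largest power of two not exceeding $M/(4J)$.

Take a binary tree that is complete down to depth $i_0$. At each depth $i_0\le i<i_1$ it has $D$ leaves and $D$ nodes with two children. At depth $i_1$ it has $2D$ leaves. The tree has $\tilde O(1)$ nodes. For a node at depth $i$, the numbers $2^{-\text{depth}}$ of the leaves in its subtree sum to $2^{-i}$.

Put $\kappa=D2^{-i_1}=\tilde O(1/M)$, $X'=(1-\kappa)X$ and $Y'=(1-\kappa)Y$. Process the leaves in order of depth. At a leaf of depth $i$, apply Lemma 4 with
$$K=2^i,\qquad u=2^{-i}X',\qquad v=2^{-i}Y' .$$
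This consumes area at most $2^{-i}X'Y'$, and a pool of area $D2^{-i}X'Y'$ suffices. For $i<i_1$ that much remains, because the shares $2^{-\text{depth}}$ of the deeper leaves sum to $D2^{-i}$. For $i=i_1$ it remains because $XY-X'Y'\ge\kappa XY$.

Now work upwards. At an inner node of depth $i$, merge the $2^{i+1}$ boxes of each child into $2^i$ equal boxes. Their width lies between $(1-1/M)2^{-i}X'$ and $2^{-i}X'$. Their height lies between $2^{-i}Y'-\tilde O(1)$ and $2^{-i}Y'$. The same bounds hold for the children with $i+1$ in place of $i$.

By (1), the node adds waste $2^i(2^{-i}M+2)\cdot\tilde O(1)=\tilde O(M)$. The root gives the required box. ∎

### 3.3 Thin boxes

**Lemma 6.** *Let $X\in[M^2/4,2M^2]$ and $0\le h\le M^2$. From any pool of area at least $Xh$ we can fill an $X\times h'$ box with waste at most $h+\tilde O(M)$, where $h-J^5\le h'\le h$.*

*Proof.* Let $g$ be the height still unfilled, initially $h$. The pool always has area at least $Xg$. While $g\ge J^5$, apply Lemma 4 with $K=1$, $u=2X$ and $v=g/(20J)$. Cut the resulting box to width $X$, removing the rectangles that reach beyond the cut, and put it on top of the earlier ones. The cut adds waste at most $v'$.

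Each round decreases $g$ by at least $g/(40J)$. Hence there are $\tilde O(1)$ rounds. ∎

### 3.4 Movable bundles

The last ingredient is a sublist that can be divided in many proportions between a vertical strip and a horizontal strip.

**Lemma 7.** *Let $M=A^{1/4}$ and $d=2\lceil JM\rceil$. We can find a sublist $L_0$ and numbers $X_*,Y_*,\varphi,\psi,\varepsilon,q'$ such that:*

*(a) $X_*Y_*=A$ and $1\le X_*/Y_*\le1+2/J$;*

*(b) $\varphi,\psi\in[J^2/2,2J^2]$ and $|\varphi X_*-\psi Y_*|=\tilde O(M)$;*

*(c) $L_0$ has area $d\varphi X_*\pm\tilde O(M)$, while $\varepsilon=\tilde O(1/M)$ and $q'=Y_*-\tilde O(M)$;*

*(d) for every $i\in\{0,\dots,d\}$, two boxes of sizes*
$$(i\psi+\varepsilon)\times q'\qquad\text{and}\qquad\lceil X_*\rceil\times\bigl((d-i)\varphi+\varepsilon\bigr)$$
*can be filled simultaneously from $L_0$ with waste $\tilde O(M)$.*

*Proof.* Put $d_1=2J^2d$, $d_2=2J^2d_1$ and $m=\lceil4M^2\rceil$. We have $n\ge M^4$ and $2d_2m=\tilde O(M^3)$. So some $2d_2m$ rectangles have widths in an interval $[\gamma,\gamma+\delta]$, where $1/2<\gamma\le1$ and $1/M\le\delta=\tilde O(1/M)$.

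Sort these rectangles by height and cut them into groups of $m$. Keep $d_2$ groups in which the heights vary by at most $1/d_2\le\delta$. By Lemma 2 we can form $d_1$ *packets* of $J$ groups each, such that the smallest heights of the groups in a packet always sum to the same $\eta\in(J/2,J]$.

Put $k=\lceil\eta/\gamma\rceil$, and define $X_*,Y_*$ by
$$X_*Y_*=A,\qquad \eta X_*=k\gamma Y_* .$$
This gives (a).

Let $q=\lceil X_*\rceil$. Each group has total width greater than $2M^2\ge q$. Keep only a part of it with total width in $(q-1,q]$. A packet now has two possible forms, both using single rectangles as bars.

- *Horizontal form.* With the directions exchanged, its $J$ groups are stacks. Their total thickness lies in $[\eta,\eta+J\delta]$.
- *Vertical form.* Its area is $\eta X_*\pm\tilde O(M)=k\gamma Y_*\pm\tilde O(M)$. Since all widths lie in $[\gamma,\gamma+\delta]$, its heights sum to $kY_*\pm\tilde O(M)$. So for a common integer $q'=Y_*-\tilde O(M)$, it supplies $k$ stacks with heights in $(q'-1,q']$. Their total width lies in $[k\gamma,k\gamma+k\delta]$.

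Apply Lemma 2 to these pairs of total thickness and total width, multiplied by $Q$. We get $d$ *bundles* of $J$ packets each, with a common thickness $\varphi=J\eta+\tilde O(1/M)$ and a common width $\psi=Jk\gamma+\tilde O(1/M)$. Each bundle has area $\varphi X_*\pm\tilde O(1)$. Let $L_0$ be their union. Then (b) and the area estimate in (c) hold.

For (d), use $i$ bundles in vertical form and the others in horizontal form. Each direction has $t=\tilde O(M)$ stacks of length $\Theta(M^2)$. Lemma 3 therefore needs extra width $\varepsilon=\tilde O(\delta)=\tilde O(1/M)$. The waste is $O(\varepsilon M^2+d\varphi+d\psi)=\tilde O(M)$. ∎

## 4. Overall algorithm

Take $M=A^{1/4}$. After Steps 1 and 2 below, define
$$G(y,i)=(X_0+i\psi+\varepsilon)\bigl(y+(d-i)\varphi+\varepsilon\bigr),\qquad i=0,\dots,d .$$
This is the area needed for an $X_0\times y$ box with $i$ bundles at its side and $d-i$ on top. Let $\mu(y)$ be the average of $\min_iG(y,i)$ and $\max_iG(y,i)$. The allowance $W=\tilde O(M)$ is fixed in the proof.

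**Fitted Box (FB)**

*Input:* A list $L$, normalized as in Section 1.2.

1. Set aside $L_0$ by Lemma 7. The other rectangles, of area $A_1$, form the pool.
2. Apply Lemma 5 with $X=X_*$ and $Y=Y_*-d\varphi-M$ to get an $X_0\times Y_0$ box.
3. Find $y^*$ with $\mu(y^*)=A$.
4. In the box, choose a square $P$ of side $\tilde O(M)$ and area at least $X_0y^*-A_1$. Return the rectangles meeting $P$ to the pool.
5. Use Lemma 6 to raise the box to a height $y\in[y^*-J^5,y^*]$.
6. Choose $i$ giving the least value $G(y,i)\ge A+W$. Attach the two boxes of Lemma 7(d) at the right and on top, cutting them to fit.
7. Pack all remaining rectangles by NFDH into $P$ and the free upper right corner $P'$.

**Theorem 8.** *For any list of rectangles with sides at most 1 and sufficiently large total area $A$, the FB-algorithm packs the whole list, without rotation, into a box of side ratio $1+O(1/\log A)$ and area $A+\tilde O(A^{1/4})$. It runs in polynomial time.*

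*Proof.* We have $A_1=X_*(Y_*-d\varphi)\pm\tilde O(M)$, so the pool suffices for Step 2. For $y=Y_*\pm\tilde O(M)$, Lemma 7(b) gives
$$|G(y,i+1)-G(y,i)|\le|\psi Y_*-\varphi X_*|+\tilde O(M)=\tilde O(M).\tag{2}$$

**Steps 3–5.** The function $\mu$ is continuous and increases at a rate between $M^2/2$ and $2M^2$. Put $y_1=A/X_0-d\varphi$. Then $y_1=Y_*\pm\tilde O(M)$, $y_1\ge Y_0+M$ and $G(y_1,0)=A+\tilde O(M)$. By (2), $\mu(y_1)=A\pm\tilde O(M^2)$, so $y^*=y_1\pm\tilde O(1)$. It follows that
$$0\le y^*-Y_0=\tilde O(M),\qquad X_0y^*=A_1\pm\tilde O(M^2).$$
Hence the square $P$ exists. Clearing it adds waste $\tilde O(M)$ outside $P$. The pool then has area at least
$$A_1-X_0Y_0+\operatorname{area}(P)\ge X_0(y^*-Y_0),$$
which is what Step 5 needs.

**Step 6.** We have $|\mu(y)-A|\le2J^5M^2$. On the other hand,
$$G(y,d/2)-\frac{G(y,0)+G(y,d)}2=\frac{\varphi\psi d^2}4\ge\frac{J^6M^2}4 .$$
So $G(y,\cdot)$ takes a value below $A$ and a value above $A+M^2\ge A+W$. By (2), the chosen $i$ satisfies
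$$A+W\le G(y,i)\le A+W+\tilde O(M).$$

Let $X\times Y$ now denote the final box, whose sides are the two factors of $G(y,i)$. Put the horizontal box of Lemma 7 at height $y$ and cut it to width $X_0$. Put the vertical box at $x=X_0$ and cut it to height $\min\{q',Y\}$. These cuts cost $\tilde O(M)$. The free corner $P'$ above the vertical box has sides $\tilde O(M)$.

**Step 7.** The waste outside $P\cup P'$, plus the perimeters of $P$ and $P'$, has an upper bound $\tilde O(M)$ that is valid for every $i$. Let $W$ be this bound. Since $XY\ge A+W$, the unpacked rectangles, including those of $L_0$, have area at most
$$\operatorname{area}(P)+\operatorname{area}(P')-\operatorname{perimeter}(P)-\operatorname{perimeter}(P').$$
Two applications of Lemma 1(b) pack all of them.

Finally, $X=X_*\pm\tilde O(M)$ and $Y=Y_*\pm\tilde O(M)$, so the side ratio is $1+O(1/J)$. The algorithm consists of sorting, elementary calculations, and polynomially many calls to Lemmas 2 and 3. ∎

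For tall boxes, the thin boxes of Section 3.3 suffice.

**Theorem 9.** *Let $A$ be sufficiently large and $1\le a\le A^{1/3}$. Any list of rectangles with sides at most 1 and total area $A$ can be packed in polynomial time, without rotation, into a box of width between $a-\tilde O(1)$ and $a$ with waste $\tilde O(A/a^2)$.*

*Proof.* If $a<2J^5$, put the normalized rectangles in one column of width 1. The waste is $O(A)=\tilde O(A/a^2)$.

Otherwise put $b=A/a$ and $M=\sqrt b$, so that $a\le M\le b/a$. Apply Lemma 6 with the directions exchanged, $X=b$ and $h=a$. It fills an $a'\times b$ box with $a-J^5\le a'\le a$ and waste $\tilde O(M)$. The remaining area is $\tilde O(b)$. NFDH packs it on top, at width $a'$, with waste $\tilde O(a+b/a)=\tilde O(A/a^2)$. ∎

## 5. Lower bounds

Our examples consist of unit squares and a few slightly larger squares. Halving all lengths brings their sides below 1 and changes only the constants.

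**Lemma 10.** *Suppose an $X\times Y$ box contains unit squares and $m$ large squares of side $1+x$, where $0<x\le1/2$. Let $w$ be the waste. If $Y\ge4m$ and $w<xY/2$, then the projection of the large squares onto the vertical axis has length at most $2w+4mx$.*

*Proof.* Let $\xi$ be the fractional part of $X$. Consider a horizontal line that contains no edge and meets $k$ large squares. Its uncovered length is congruent to $\xi-kx$ modulo 1.

Lines with $k=0$ have measure at least $Y-2m\ge Y/2$. Hence $\xi Y/2\le w$, which gives $\xi<x$.

If $1\le k\le1/(2x)$, then $-1/2\le\xi-kx<0$, so the uncovered length is at least $1/2$. Such lines have measure at most $2w$. The integral of $k$ is at most $2m$, so lines with $k>1/(2x)$ have measure at most $4mx$. ∎

**Theorem 11.** *For all sufficiently large $A$, and in each case below, there is a list of squares with sides at most 1 and total area in $(A-1,A]$ whose packings have the stated waste.*

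*(a) Given $1\le a\le A^{1/3}$: waste $\Omega(A/a^2)$ in every box with a side at most $a$.*

*(b) Given a constant $r\ge1$: waste $\Omega(A^{1/4})$ in every box of side ratio at most $r$.*

*(c) Waste $\Omega(A^{1/5})$ in every box.*

*Proof.* We work at the larger scale and keep the letters $A$ and $a$; for (a) we need only $a\le\sqrt A$. We specify the large squares and add unit squares to bring the area into $(A-1,A]$. Let the box be $X\times Y$ with $X\le Y$, and let $w$ be the waste.

For use in Section 6, in (a) and (b) we assume only that $XY\ge A/2$ and that $m'\ge m/2$ of the $m$ large squares are packed.

(a) Take $m=\lfloor A/(8a)\rfloor$ and $x=1/(8a)$. Then $Y\ge A/(2a)\ge4m$. If $w\ge xY/2$, then $w\ge A/(32a^2)$. Otherwise Lemma 10 applies. The projection has length at least $m'/a$, so $m'/a\le2w+m'/(2a)$. Thus $w\ge m'/(4a)=\Omega(A/a^2)$.

(b) Take $g=\lfloor(A/(32r))^{1/4}\rfloor$, $m=g^2$ and $x=1/(8g)$. Both sides of the box are at least $4g^2$. If $w<g/4$, Lemma 10 applies in both directions. The large squares lie in the product of their two projections, so
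$$\sqrt{m'}\le2w+g/2 .\tag{3}$$
Since $m'\ge g^2/2$, this gives $w\ge g/10$.

(c) Put $g=\lfloor(A/800)^{1/5}\rfloor$ and use two kinds of large squares:
$$m_1=8g^3,\quad x_1=\frac1{192g^2};\qquad\quad m_2=g^2,\quad x_2=\frac1{8g}.$$
Shrinking all squares of kind $j$ to unit squares adds waste at most $3m_jx_j$. This is $g/8$ for the first kind and $3g/8$ for the second. Suppose that $w<g/8$.

If $X\ge4g^2$, shrink the first kind. The waste stays below $g/4$, which contradicts (3) with $m'=g^2$.

If $X<4g^2$, then $Y\ge192g^3\ge4m_1$. Shrink the second kind. The waste stays below $g/2\le x_1Y/2$. By Lemma 10, the projection of the first kind has length less than $g+g/6$. But its length is at least $m_1/X>2g$, a contradiction. ∎

## 6. Packing weighted rectangles under an area budget

Now each rectangle has a positive weight, and we may choose a sublist together with a box of area at most $S$. Let $U$ be the optimum of the fractional knapsack problem with capacity $S$ and the areas as sizes. No packing in any such box has weight above $U$. In this section $S$ is sufficiently large and $\tilde O$ hides powers of $\log S$.

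**Theorem 12.** *For weighted rectangles with sides at most 1, we can find in polynomial time a box of area at most $S$ and a packing of a sublist, without rotation, with either of these guarantees:*

*(a) side ratio $1+O(1/\log S)$ and weight at least $\bigl(1-\tilde O(S^{-3/4})\bigr)U$;*

*(b) width at most a given $a\in[1,S^{1/3}]$ and weight at least $\bigl(1-\tilde O(a^{-2})\bigr)U$.*

*Relative to $U$, these losses are optimal up to logarithmic factors for boxes of bounded side ratio and of width at most $a$, respectively.*

*Proof.* A list of area at most $S/5$ fits entirely: into a square by Lemma 1(b), and into a column of width 1 by Section 1.2. So assume that the area is larger.

Let $E=\tilde O(S^{1/4})$ in (a), and $E=\tilde O(S/a^2)$ in (b), bound the waste for lists of area $A\in[S/5,S]$. These bounds come from Theorem 8 and from Theorem 9 with width $\min\{a,A^{1/3}\}$. We may assume $E\le S/2$, since otherwise the claim is vacuous.

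Sort by non-increasing weight per area and pack the longest prefix of area at most $S-E$. It is either the whole list or has area greater than $S-E-1$. Its weight is therefore at least $(1-(E+1)/S)U$.

For optimality, take the lists of Theorem 11(b) and (a) with $A=S$ and weights equal to areas. Then $U>S-1$. Consider a solution of weight $U-\ell$. If it omits more than half of the large squares, or its box has area below $S/2$, then $\ell$ is already $\Omega(S^{1/2})$ or $\Omega(S/a)$, respectively. Otherwise the proof of Theorem 11 applies, and the waste is at most $\ell+1$. Hence $\ell=\Omega(S^{1/4})$ or $\ell=\Omega(S/a^2)$, respectively. ∎

## References

Bansal, N., Correa, J. R., Kenyon, C., and Sviridenko, M. (2006). Bin packing in multiple dimensions: inapproximability results and approximation schemes. *Mathematics of Operations Research*, 31:31–49.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8.

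Bui, H. D. (2025). Square packing with $O(x^{0.6})$ wasted area. arXiv:2508.04603.

Chan, T. H. (2006). Finding almost squares. *Acta Arithmetica*, 121. arXiv:math/0502199.

Chan, T. H. (2025). Almost cubes and fourth powers in short intervals. arXiv:2503.21490.

Coffman, E. G., Garey, M. R., Johnson, D. S., and Tarjan, R. E. (1980). Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM Journal on Computing*, 9:808–826.

Erdős, P. and Graham, R. L. (1975). On packing squares with equal squares. *Journal of Combinatorial Theory, Series A*, 19:119–123.

Erdős, P. and Sárközy, A. (1992). Arithmetic progressions in subset sums. *Discrete Mathematics*, 102:249–264.

Fishkin, A. V., Gerber, O., and Jansen, K. (2004). On weighted rectangle packing with large resources. In *Proceedings of IFIP TCS 2004*.

Kenyon, C. and Rémila, E. (2000). A near-optimal solution to a two-dimensional cutting stock problem. *Mathematics of Operations Research*, 25:645–656.

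McClenagan, R. (2026). Optimally packing a large square by unit squares. arXiv:2602.01484.

Meir, A. and Moser, L. (1968). On packing of squares and cubes. *Journal of Combinatorial Theory*, 5:126–134.
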